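\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\sL}{\mathscr L}
\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bK}{\mathbf K}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\eps}{\varepsilon}

\title{Average Risk-Sensitive Control by a Single Norm Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Stannat and Obermayer solved the average risk problem for Markov control
processes with general risk maps, Borel spaces and unbounded costs, under a
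Lyapunov condition and a local Doeblin condition. We give a simpler proof under
the same hypotheses. If a small multiple of the minorizing risk measure is
subtracted from the Bellman operator at every state, including the states where
no minorization holds, the result is a contraction in an ordinary weighted
supremum norm. Its fixed point solves the optimality equation, and its iterates
yield the invariant risk measure. No seminorm, quotient space or comparison of
two states is needed.
\end{abstract}

\section{Introduction}

In a \emph{risk-sensitive Markov control process} (MCP), future costs are
evaluated by a \emph{risk map} $\cR_{x,a}$, a nonlinear substitute for the
conditional expectation given the state $x$ and the action $a$.
Ruszczy\'nski (2010) \cite{Rus} developed dynamic programming for coherent maps.
Shen, Stannat and Obermayer (2013) \cite{SSO} dropped convexity and homogeneity
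and treated the long-run average. Their main result
\cite[Theorems 5.9 and 5.10]{SSO} states that, under Lyapunov and Doeblin
conditions, the \emph{average risk optimality equation} (AROE)
\begin{equation}\label{eq:aroe}
 \rho+h=\cF(h),\qquad
 \cF(v)(x):=\min_{a\in\bA(x)}\{c(x,a)+\cR_{x,a}(v)\},
\end{equation}
has a solution, that $\rho$ is the optimal average risk, and that the minimizing
actions form an optimal stationary policy.

The difficulty is that $\cF$ commutes with the addition of constants, so it is
not a contraction in any norm. The literature offers two fixed point remedies.
The first is to \emph{work modulo constants}. The proof in \cite{SSO} and its
sequel \cite{SOS} adapt the argument of Hairer and Mattingly (2011) \cite{HM}.
One introduces a seminorm over pairs of states, identifies it with a quotient
norm, proves a two-state estimate and lifts a fixed point from the quotient
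space. The same seminorm underlies the recent nonlinear Harris theorem of Zhao
and Zhao (2026) \cite{ZZ}. Ca\~nizo and Mischler \cite{CM} shortened the argument
of \cite{HM} by working with signed measures of mass zero, but their proofs
concern linear operators.

The second remedy, known for risk-neutral MCPs, is to \emph{subtract the
minorizing measure}. If the transition kernel dominates $\alpha\nu$ at all
states, it is classical that $\cF-\alpha\nu$ is a contraction (see
\cite[Chapter 3]{HL} and \cite[Section 2.2.1]{KY}). If the minorization is only
local, Vega-Amaya (2003) \cite{VA} subtracts a multiple of $\nu$ only where the
kernel dominates it. The subtracted term then depends on the state, and a further
argument is needed to identify $\rho$ and to show that this term vanishes.

We show that the local case can be handled in one step, like the global one. To
do so, (i) we subtract $\eps\nu(v)$ at \emph{all} states, giving up monotonicity
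outside the small set, and (ii) we take $\eps$ so small that the Lyapunov drift
absorbs the resulting error. More specifically, we prove that
\[
 \cT(v):=\cF(v)-\eps\nu(v)
\]
is a contraction in a weighted supremum norm. Since $\eps\nu(v)$ is a number, the
equation $\cT(h)=h$ is already \eqref{eq:aroe}, with $\rho=\eps\nu(h)$.

The idea of tuning the weight is taken from \cite{HM}. Subtracting a scalar
functional is the device of relative value iteration \cite{White,ABB}; it appears
with an adjustable gain in \cite{DM}, and for risk maps on finite spaces in
\cite{WD}. Our contribution is the observation that this particular functional
gives a one-step norm contraction under a merely local minorization, which we
have not seen elsewhere. The only results we quote are Banach's fixed point
theorem and the standard measurable selection theorem that \cite{SSO} also uses.

Section \ref{sec:pre} fixes the model. Section \ref{sec:stab} states the
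stability conditions and reads off three Lipschitz bounds. Section \ref{sec:opt}
proves the main theorem and then obtains the Poisson equation and the invariant
risk measure. Section \ref{sec:ex} writes out $\cT$ for one example.

\section{Preliminaries}\label{sec:pre}

The model is that of \cite{SSO}.

\subsection{Markov Control Processes}
The state space $\bX$ and the action space $\bA$ are Borel spaces. Each state $x$
has a nonempty set $\bA(x)$ of feasible actions, the set
$\bK:=\{(x,a):a\in\bA(x)\}$ is Borel, and the cost $c:\bK\to\mathbb R$ is
measurable. We write $\Delta$ for the set of stochastic kernels $\pi$ with
$\pi(\bA(x)|x)=1$ for all $x$. A \emph{Markov policy} is a sequence
$\bpi=[\pi_0,\pi_1,\ldots]$ in $\Delta$. A \emph{selector} is a measurable map
$f:\bX\to\bA$ with $f(x)\in\bA(x)$. We regard it as an element of $\Delta$ and
put $f^\infty:=[f,f,\ldots]$.

We use the following \emph{selection theorem} (\cite{BP}; see also
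\cite[Lemma 8.3.8(a)]{HLL}). If every $\bA(x)$ is compact and
$g:\bK\to\mathbb R$ is measurable and lower semicontinuous in $a$, then some
selector $f$ satisfies $g(x,f(x))=\min_{a\in\bA(x)}g(x,a)$ for all $x$. In
particular, the minimum is measurable in $x$.

\subsection{Risk Measures and Risk Maps}
Fix a measurable function $W:\bX\to[0,\infty)$. Let $\sL$ be the space of
measurable $v:\bX\to\mathbb R$ for which $v/(1+W)$ is bounded, ordered pointwise.
A functional $\nu:\sL\to\mathbb R$ is \emph{monotone} if $v\le u$ implies
$\nu(v)\le\nu(u)$. It is a \emph{risk measure} if, in addition, $\nu(0)=0$ and
$\nu(v+s)=\nu(v)+s$ for all $s\in\mathbb R$. A \emph{risk map} is a family of
risk measures $\cR_{x,a}$, $(x,a)\in\bK$, such that $\cR_{x,a}(v)$ is measurable
in $(x,a)$ for each $v\in\sL$.

\section{Stable Risk Maps}\label{sec:stab}

\subsection{Lyapunov and Doeblin Conditions}

\begin{assumption}\label{as:stab}
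There are constants $\gamma,\alpha\in(0,1)$, $K\ge0$, $R>2K/(1-\gamma)$ and a
risk measure $\nu$ such that, for every $(x,a)\in\bK$,
\begin{itemize}
\item[(i)] $\cR_{x,a}(u+tW)-\cR_{x,a}(u)\le t(\gamma W(x)+K)$ for all $u\in\sL$
and $t\ge0$;
\item[(ii)] $\cR_{x,a}-\alpha\nu$ is monotone if $W(x)\le R$.
\end{itemize}
\end{assumption}

\emph{Remark.} These are the conditions of \cite{SSO} with the definitions
written out. The Lyapunov condition there is
$\overline{\cR^\sharp}_{x,a}(W)\le\gamma W(x)+K$, whose left side stands for
$\sup_{t\ne0}t^{-1}\sup_u\{\cR_{x,a}(u+tW)-\cR_{x,a}(u)\}$. Taking $t>0$ gives
(i). The space $\mathscr B_{1+\beta W}$ used there equals $\sL$ for every
$\beta>0$.

\subsection{Weighted Norm}
For $L>0$ put
\[
 w:=L+W,\qquad \|v\|_w:=\sup_{x\in\bX}\frac{|v(x)|}{w(x)} .
\]
Each of these equivalent norms makes $\sL$ a Banach space. Lipschitz constants
below refer to $\|\cdot\|_w$.

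\begin{proposition}\label{prop:lip}
Let Assumption \ref{as:stab} hold, and let $L>0$, $0<\eps\le\alpha$ and
$(x,a)\in\bK$. Then
\begin{itemize}
\item[(a)] $\cR_{x,a}$ is Lipschitz with constant $L+\gamma W(x)+K$;
\item[(b)] if $W(x)\le R$, then $\cR_{x,a}-\eps\nu$ is Lipschitz with constant
$L+\gamma W(x)+K-\eps L$;
\item[(c)] $\nu$ is Lipschitz with constant $L+R/\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
We always have $v\le u+\|v-u\|_w\,w$, and likewise with $u$ and $v$ exchanged.
So a monotone functional $G$ is Lipschitz with constant $\ell$ as soon as
\[
 G(u+tw)-G(u)\le t\ell\qquad\text{for all }u\in\sL,\ t\ge0 .
\]

(a) This is condition (i) together with translation invariance.

(b) The functional $\cR_{x,a}-\eps\nu=(\cR_{x,a}-\alpha\nu)+(\alpha-\eps)\nu$ is
monotone by (ii). Since $\nu(u+tw)-\nu(u)\ge tL$, the constant in (a) drops by
$\eps L$.

(c) For all $(y,b)\in\bK$ we have $\inf W\le\cR_{y,b}(W)\le\gamma W(y)+K$. Hence
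$\inf W\le K/(1-\gamma)<R$, and we may choose $(y,b)$ with $W(y)\le R$. By (ii)
and (i),
\[
 \alpha\bigl(\nu(u+tW)-\nu(u)\bigr)\le\cR_{y,b}(u+tW)-\cR_{y,b}(u)
 \le t(\gamma R+K)\le tR .
\]
Divide by $\alpha$ and add $tL$.
\end{proof}

\section{Optimal Risk-sensitive Control}\label{sec:opt}

The remaining hypotheses of \cite{SSO} concern regularity and the growth of the
cost.

\begin{assumption}\label{as:reg}
For each $x$, the set $\bA(x)$ is compact, $a\mapsto c(x,a)$ is lower
semicontinuous, and $a\mapsto\cR_{x,a}(v)$ is continuous for every $v\in\sL$.
Moreover, $|c(x,a)|\le\bar c\,(1+W(x))$ on $\bK$ for some constant $\bar c$.
\end{assumption}

Assumptions \ref{as:stab} and \ref{as:reg} are in force throughout this section.
By the selection theorem, for each $v\in\sL$ the minimum defining $\cF(v)$ in
\eqref{eq:aroe} is measurable and is attained by a selector. For $\pi\in\Delta$
let
\[
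 \cF^\pi(v)(x):=\int_{\bA(x)}\bigl(c(x,a)+\cR_{x,a}(v)\bigr)\,\pi(\mathrm da|x)
 \ \ge\ \cF(v)(x).
\]
Proposition \ref{prop:lip}(a) and $\cR_{x,a}(0)=0$ show that $\cF$ and $\cF^\pi$
map $\sL$ into itself. Both are monotone and commute with the addition of
constants. The \emph{total risk} up to stage $n$, the \emph{average risk} and its
optimal value are the following functions of the initial state:
\[
 J_n(\bpi):=\cF^{\pi_0}\circ\cdots\circ\cF^{\pi_n}(0),\qquad
 J(\bpi):=\limsup_{n\to\infty}\frac{J_n(\bpi)}{n},\qquad
 J^*:=\inf_{\bpi}J(\bpi).
\]

\subsection{Average Risk}
We want the Lipschitz constant of $\cR_{x,a}-\eps\nu$ to lie below $w(x)$. Where
$W\le R$, the constant in Proposition \ref{prop:lip}(a) exceeds $w$ by at most
$K$, and the subtraction gains $\eps L$. Where $W>R$, that constant is below $w$
by at least $(1-\gamma)R-K$, and for small $\eps$ the subtraction costs little
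more than $\eps L$. We therefore need
\[
 K<\eps L<(1-\gamma)R-K,
\]
and there is room for this exactly when $R>2K/(1-\gamma)$. Accordingly, we fix
\begin{equation}\label{eq:const}
 \delta:=\frac{(1-\gamma)R-2K}{3},\quad
 \eps:=\frac{\alpha\delta}{R},\quad
 L:=\frac{K+\delta}{\eps},\quad
 \theta:=1-\frac{\delta}{L+R}.
\end{equation}
From $0<\delta<(1-\gamma)R$ we get $0<\eps<\alpha$ and $\gamma<\theta<1$.

\begin{lemma}\label{lem:con}
The operator $\cT:\sL\to\sL$, $\cT(v):=\cF(v)-\eps\nu(v)$, satisfies
\[
 \|\cT(v)-\cT(u)\|_w\le\theta\,\|v-u\|_w\qquad\text{for all }v,u\in\sL .
\]
\end{lemma}

\begin{proof}
We have $\cT(v)(x)=\min_a\{c(x,a)+(\cR_{x,a}-\eps\nu)(v)\}$, and taking a minimum
preserves a common Lipschitz constant. So it suffices to show that
$\cR_{x,a}-\eps\nu$ is Lipschitz with constant $\theta w(x)$.

If $W(x)\le R$, Proposition \ref{prop:lip}(b) and $\eps L=K+\delta$ give the
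constant
\[
 L-\delta+\gamma W(x)\le\theta L+\theta W(x).
\]
If $W(x)>R$, we add the constants of $\cR_{x,a}$ and $\eps\nu$ from (a) and (c).
The latter is $\eps(L+R/\alpha)=K+2\delta$. Since
$2K+2\delta=(1-\gamma)R-\delta$, the sum is
\begin{align*}
 L+\gamma W(x)+2K+2\delta&=(L+R-\delta)+\gamma\,(W(x)-R)\\
 &\le\theta(L+R)+\theta\,(W(x)-R)=\theta w(x).\qedhere
\end{align*}
\end{proof}

We can now prove the theorem of Shen, Stannat and Obermayer.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:stab} and \ref{as:reg} hold.
\begin{itemize}
\item[(i)] The AROE \eqref{eq:aroe} has a solution
$(\rho,h)\in\mathbb R\times\sL$. The number $\rho$ is unique, and $h$ is unique
up to an additive constant.
\item[(ii)] There is a selector $f$ with $\cF^f(h)=\cF(h)$, and every such $f$
satisfies $J^*=J(f^\infty)=\rho$ at every initial state.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Banach's theorem, $\cT$ has a unique fixed point $h$. It solves
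\eqref{eq:aroe} with $\rho:=\eps\nu(h)$. Given any solution $(\rho',h')$, add a
constant to $h'$ so that $\eps\nu(h')=\rho'$. Then $\cT(h')=h'$, so $h'=h$ and
$\rho'=\rho$.

(ii) The selection theorem provides $f$, and the rest is the usual verification
argument. With $V:=W-K/(1-\gamma)$, Assumption \ref{as:stab}(i) reads
$\cR_{x,a}(u+tV)\le\cR_{x,a}(u)+\gamma tV(x)$. Taking $u=h-tV$ and $u=h$, we
obtain, for all $t\ge0$ and $\pi\in\Delta$,
\begin{equation}\label{eq:step}
 \cF^\pi(h-tV)\ge\rho+h-\gamma tV,\qquad
 \cF^f(h+tV)\le\rho+h+\gamma tV .
\end{equation}
Since $h\in\sL$, there are $t,s\ge0$ with $h-tV-s\le0\le h+tV+s$. By monotonicity
and $n+1$ applications of \eqref{eq:step}, for every Markov policy $\bpi$,
\begin{align*}
 J_n(\bpi)&\ge(n+1)\rho+h-\gamma^{n+1}tV-s,\\
 J_n(f^\infty)&\le(n+1)\rho+h+\gamma^{n+1}tV+s .
\end{align*}
Dividing by $n$ and letting $n\to\infty$ gives
$J(f^\infty)\le\rho\le J(\bpi)$ for all $\bpi$, including $\bpi=f^\infty$.
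\end{proof}

\subsection{Poisson Equation and Invariant Risk Measure}
The same contraction describes value iteration. Let $h$ be the fixed point of
$\cT$, so that $\rho=\eps\nu(h)$.

\begin{corollary}\label{cor:inv}
For each $v\in\sL$ there is a number $\Lambda(v)$ such that
\[
 \|\cF^n(v)-n\rho-h-\Lambda(v)\|_w=O(\theta^n).
\]
The functional $\mu:=\Lambda-\Lambda(0)$ is a risk measure, and
$\mu(\cF(v))=\mu(v)+\rho$ for all $v\in\sL$.
\end{corollary}

\begin{proof}
Put $v_n:=\cT^n(v)$. From $\cF(v_n)=v_{n+1}+\eps\nu(v_n)$ we get by induction
\[
 \cF^n(v)-n\rho=v_n+\eps\sum_{j=0}^{n-1}\bigl(\nu(v_j)-\nu(h)\bigr).
\]
Now $\|v_n-h\|_w\le\theta^n\|v-h\|_w$ and $\nu$ is Lipschitz. This proves the
first claim, with $\Lambda(v):=\eps\sum_{j\ge0}(\nu(v_j)-\nu(h))$. As the limit
of $\cF^n(\cdot)-n\rho-h$, the functional $\Lambda$ is monotone and translation
invariant, and satisfies $\Lambda(\cF(v))=\Lambda(v)+\rho$.
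\end{proof}

\emph{Remark.} If there is only one action, Assumption \ref{as:reg} says just
that $c\in\sL$. Theorem \ref{th:main}(i) then solves the Poisson equation
$c+\cR(h)=\rho+h$ with a unique $\rho$, and Corollary \ref{cor:inv} gives a risk
measure with $\mu(c+\cR(v))=\mu(v)+\rho$. These are the two assertions of the
theorem on the Poisson equation in \cite[Section 3.3]{SSO}.

\medskip
\emph{Comparison with the seminorm proof.} Lemma \ref{lem:con} looks at one state
at a time. It replaces the identification of the seminorm with a quotient norm,
the two-state estimate, its extension to $\cF$ by a pair of selectors, and the
passage to the quotient space. The separate arguments in \cite{SSO} for the
uniqueness of $\rho$ and for the Cauchy property behind $\mu$ are also no longer
needed.

The seminorm method keeps two advantages, neither of which affects Theorem
\ref{th:main}. It adapts to hypotheses without a common minorant $\nu$, as in
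\cite{CM,ZZ}. It can also give a better rate, since for $K>0$ our $1-\theta$ is
of order $\delta^2$ rather than $\delta$ as $\delta\to0$.

\medskip
\emph{Remark.} Although we have not needed it, the auxiliary seminorm estimate of
\cite{SSO} can be recovered from Proposition \ref{prop:lip} by the argument of
\cite{HM}. For this remark only, let $K>0$, $\alpha_0\in(0,\alpha)$,
$L=K/\alpha_0$ and $\eps=\alpha$, and put
$\|g\|_{s,w}:=\sup_{x,y}|g(x)-g(y)|/(w(x)+w(y))$. Let $g=v-u$ and
$t=\|g\|_{s,w}$. Then $\sup(g-tw)\le\inf(g+tw)$, so after adding a constant to
$v$ we have $\|v-u\|_w\le t$. Write $D=\cF(v)-\cF(u)$ and $S=W(x)+W(y)$. Parts
(b) and (a), respectively, give
\[
 |D(x)-D(y)|\le
 \begin{cases}
  t\,\bigl(2(1-\alpha+\alpha_0)L+\gamma S\bigr)&\text{if }S\le R,\\
  t\,(2L+2K+\gamma S)&\text{if }S>R.
 \end{cases}
\]
Dividing by $2L+S$ yields $\|D\|_{s,w}\le\bar\alpha t$, where
$\bar\alpha=\max\{1-\alpha+\alpha_0,\ (2L+2K+\gamma R)/(2L+R)\}<1$.

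\section{One Example with a Choquet Integral}\label{sec:ex}

We combine a linear model with a Choquet risk map; both kinds of object are
considered in \cite{SSO}. Let $\bX=\mathbb R$, $\bA(x)=[-\frac12,\frac12]$ and
$W(x)=x^2$. Let the transition kernel be
$Q_{x,a}(\mathrm dy)=\varphi(y-ax)\,\mathrm dy$, where $\varphi$ is the standard
normal density, and let $c$ be continuous with $|c(x,a)|\le\bar c\,(1+x^2)$. Take
$g:[0,1]\to[0,1]$ with $g(0)=0$, $g(1)=1$ and all difference quotients in
$[\frac12,2]$, and set
\[
 \cR_{x,a}(v):=\int_{\mathbb R}
 \bigl[g(Q_{x,a}(v>s))-\mathbf 1_{\{s<0\}}\bigr]\,\mathrm ds .
\]
This risk map need be neither convex nor concave. It is continuous in $a$,
because
\[
 |\cR_{x,a}(v)-\cR_{x,b}(v)|
 \le2\int|v(y)|\,|\varphi(y-ax)-\varphi(y-bx)|\,\mathrm dy .
\]
Hence Assumption \ref{as:reg} holds. For $v\ge u$, the slope bounds on $g$ give
\[
 \tfrac12\int(v-u)\,\mathrm dQ_{x,a}\le\cR_{x,a}(v)-\cR_{x,a}(u)
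 \le2\int(v-u)\,\mathrm dQ_{x,a}.
\]
The upper bound yields Assumption \ref{as:stab}(i) with $\gamma=\frac12$ and
$K=2$, so we may take $R=16$. If $x^2\le16$, then
$\varphi(y-ax)\ge\varphi(|y|+2)$. The lower bound therefore yields Assumption
\ref{as:stab}(ii), with $\alpha$ and the probability measure $\nu$ defined by
$\alpha\nu(\mathrm dy)=\frac12\varphi(|y|+2)\,\mathrm dy$. In \eqref{eq:const} we
find $\delta=\frac43$ and $\eps=\alpha/12$. Thus, from any $v_0\in\sL$, the
iteration
\[
 v_{n+1}=\cF(v_n)-\frac1{24}\int v_n(y)\,\varphi(|y|+2)\,\mathrm dy
\]
converges geometrically to a solution $h$ of the AROE, and the subtracted term
converges to the optimal average risk.

\end{document}
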